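# PROJECTION ONTO A POLYHEDRON WITH FEWER THAN $\sqrt m$ LINEAR SOLVES IN A RANDOMIZED ORACLE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of linear solves needed to project a point onto a polyhedron with $m$ inequalities is studied. The constraint matrix $A$ is accessed through matrix-vector products and through solves with $AA^{\mathsf T}+E$, where $E$ is any symmetric positive definite matrix. Other computation is not counted. When the condition number and the inverse accuracy are polynomial in $m$, it is shown that a randomized method needs only $O(m^{1/2-1/2000}\log^2 m)$ products and solves, with each right side counted separately. This improves on the exponent $1/2$ of interior point methods. The bound extends to linear programs with polynomially bounded primal and dual solutions. Deterministic methods need on the order of $\sqrt m$ calls in the same model. The randomized method uses dense matrices $E$ and is obtained from the minimax theorem, and no bound on its running time is claimed.

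**Key words.** polyhedral projection, linear programming, oracle complexity, randomized algorithm, sparsity

**AMS subject classifications.** 90C05, 90C20, 90C60, 68W20

## 1. Introduction.

We bound the amount of linear algebra needed to solve the projection problem

$$\min\left\{\tfrac12\|y-x\|^2 : x\in\Omega\right\},\qquad \Omega=\{x\in\mathbb R^n: Ax\ge b\}, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$. Bounds and two-sided constraints are written as rows of $A$. Methods that reach high precision spend most of their time on systems

$$(AA^{\mathsf T}+E)\lambda=f. \tag{1.2}$$

In the dual active set strategy of Hager and Zhang [9], $E$ is in effect diagonal, tiny on the constraints treated as active and infinite on the others. In a primal-dual interior point method, $E$ holds the ratios of slacks to multipliers. Nonseparable barriers lead to dense $E$. Finite termination is proved in [9], and the comparison with interior point methods is made there by experiment. Behind that comparison lies the question of how many systems (1.2) are really needed.

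The best published general bound is of order $\sqrt m$, up to logarithmic factors. It is due to Renegar [18] for linear programs; see [12, 17] for quadratic programs and general barriers. Lee and Sidford [13] replace $m$ by the rank of $A$ for linear programs, which leaves the exponent unchanged at full row rank. Smaller exponents are known for unit capacity flows [11, 15] and M-matrices [21]. The recent analysis in [14] improves the dependence on the handicap of a complementarity problem, but not on its dimension. The algorithm in [10] inverts only logarithmically many matrices, but it forms each inverse explicitly.

We use the following model. A method is given $b$ and $y$, but not $A$. A *call* returns a product with $A$ or $A^{\mathsf T}$, or the solution of (1.2) for one symmetric positive definite $E$ and one vector $f$. Only calls are counted. After one product and a rescaling, we may assume that $y=0$ and $\|b\|\le1$.

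**THEOREM 1.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge1$, $0<\epsilon\le1/2$, $y=0$, and $\|b\|\le1$, and suppose that $\ell:=\log(mK/\epsilon)\le c_0m^{1/2000}$. Then there is a randomized method that makes at most*

$$C_0\,m^{1/2-1/2000}\,\ell^2$$

*calls and that, for every $A$ with $K^{-2}I\preceq AA^{\mathsf T}\preceq I$, returns a point within distance $\epsilon$ of the solution of (1.1) with probability at least $2/3$.*

The rank assumption can be exchanged for a bound on the solution.

**COROLLARY 1.2.** *Let $\|A\|,\|b\|,\|c\|\le1$, and let $\varrho\ge1$ and $1/\epsilon\ge2$ be at most a fixed power of $m$. Each of the following can be found with probability at least $2/3$ using $O(m^{1/2-1/2000}\log^2m)$ calls:*

(a) *a point within $\epsilon$ of the projection of $0$ onto $\Omega$, if the projection has a multiplier of norm at most $\varrho$;*

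(b) *a point with $Ax\ge b-\epsilon\mathbf 1$ and $c^{\mathsf T}x\le\min_\Omega c^{\mathsf T}x+\epsilon$, if this linear program has a primal-dual solution of norm at most $\varrho$.*

Dense matrices and unlimited computation do not by themselves explain the improvement.

**THEOREM 1.3.** *Let $n=m\ge10^6$, $K=\sqrt m$, $\epsilon=1/3$, $y=0$, and $b=\mathbf 1/\sqrt m$. A deterministic method that achieves accuracy $\epsilon$ for all $A$ in Theorem 1.1 needs more than $\sqrt m/1000$ calls in the worst case.*

The proof of Theorem 1.1 follows the posterior mean of the solution under a prior on $A$. If the calls are uninformative, then the displacements of this mean are nearly sparse, even when $A$ is dense. They also nearly satisfy the linear equations of the problem. Random sketches, taken once and reused many times, identify all such sparse displacements up to a subspace of small dimension. This leads to a matrix $E$ for which the displacements are short. But solves with this $E$ force them to be long, so the calls cannot remain uninformative.

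Several ingredients are borrowed. The use of minimax duality with a posterior information bound follows [3, 19]. Alternating between projections and rescalings is in the spirit of [6]. The union bound over sparse supports is that of compressed sensing [4], the decrease argument in Lemma 4.1 resembles Gilbert's [8], and the determinant argument in section 6 is standard in online regression [5]. Section 7 uses a resisting oracle [16] and volumetric spanners [1].

Section 2 reduces Theorem 1.1 to the task of halving a potential. Section 3 analyzes two basic steps, and section 4 constructs the sketches and the metric. The strategy is stated in section 5 and analyzed in section 6. Section 7 treats deterministic methods.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\|u\|_L^2=u^{\mathsf T}Lu$. For matrices with $M$ columns, $\langle X,Z\rangle=\operatorname{tr}(X^{\mathsf T}Z)/M$ and $|X|^2=\langle X,X\rangle$, so $|X|\le\|X\|$. The matrix $X_S$ is $X$ with the rows outside $S$ set to zero, and $\mathbb R^S$ is the corresponding coordinate subspace. Except in Corollary 1.2, constants in $O(\cdot)$ are absolute. Let $k=\sqrt m$, let $r$ be the largest even integer at most $m^{1/2000}$, and set

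$$q=r^{12},\quad \theta=r^{-24},\quad \beta=r^{-17},\quad J=r^{35},$$

$$N=\lceil kr^{-36}\rceil,\quad M=\lceil r^{72}\sqrt k\rceil,\quad B=r^{38}M,\quad D=8r^{25}k.$$

Then $k\ge r^{1000}$ and $N,M,B\le D$. By taking $c_0$ small, we make $r$ as large and $\ell/r$ as small as needed.

## 2. Posterior means.

The solution $z^*=(\lambda^*,s^*,x^*)$ is characterized by

$$x^*=A^{\mathsf T}\lambda^*,\qquad s^*=Ax^*-b\ge0,\qquad \lambda^*\ge0,\qquad \lambda^*\cdot s^*=0.$$

Each of its three parts has norm at most $2K^2$.

**2.1. Reduction to a prior.** All calls below lie in a compact set that depends only on $(m,n,K,\epsilon)$. Fix $\eta>0$. We replace each call by a nearby member of a fixed finite net and round its answer to a fixed finite set, with total error at most $\eta$. We also round the output to a finite $(\epsilon/2)$-net.

For a given number of calls, there are now finitely many deterministic methods. Each $A$ determines the subset of them that succeed, and only finitely many subsets occur. By von Neumann's minimax theorem, it suffices to achieve success probability $2/3$ against each finitely supported prior on $A$, with the same $\eta$ for all priors.

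We fix such a prior. The symbol $o(1)$ denotes an error whose bound depends only on $(m,n,K,\epsilon,\eta)$ and tends to zero with $\eta$. In particular, the bound is independent of the prior. We choose $\eta$ last, small enough for the finitely many estimates below.

**2.2. The potential.** The subspaces

$$W^+=\{(\lambda,-A^{\mathsf T}\lambda)\},\qquad W^-=\{(Ax,x)\}$$

are orthogonal complements in $\mathbb R^{m+n}$. Their orthogonal projectors $P^\pm$ can be applied with three calls. For $z=(\lambda,s,x)$, define

$$u^+(z)=(\lambda,-x),\qquad u^-(z)=(s+b,x),\qquad \nu(z)=b\cdot\lambda-\|x\|^2.$$

Then $u^\pm(z^*)\in W^\pm$ and $\nu(z^*)=0$.

Let $z_\tau$ be the conditional expectation of $z^*$, given the rounded answers and the method's random choices in the first $\tau$ steps. This is a martingale, and $\nu(z_\tau)$ is the conditional variance of $x^*$. A vector computed by calls, up to error $o(1)$, is said to be *recorded*. Taking conditional expectations gives

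$$u^\pm(z_\tau)\cdot w=o(1)\quad\text{for every recorded }w\in W^\mp. \tag{2.1}$$

On the convex set where $\lambda,s,\nu\ge0$, the potential

$$\Phi(z)=\frac1k\sum_{i=1}^m\sqrt{\lambda_is_i}+\sqrt{\nu(z)}$$

is concave. By the Cauchy–Schwarz inequality,

$$u^+(z)\cdot u^-(z)=\lambda\cdot s+\nu(z)\ge\Phi(z)^2/2. \tag{2.2}$$

The method runs in *epochs*. At the start of an epoch we return to the original coordinates and divide $z$ and $b$ by the current value of $\Phi$, which will exceed $\epsilon/8$. We then compute the *balancing factors*

$$d_i=\sqrt{\frac{s_i+\sigma}{\lambda_i+\sigma}},\qquad\text{for which}\qquad d_i(\lambda_i+\sigma)=\frac{s_i+\sigma}{d_i}\le\sqrt{\lambda_is_i}+\frac1m \tag{2.3}$$

when $\sigma=e^{-O(\ell)}$ is small enough. We multiply $\lambda_i$ by $d_i$, and divide $s_i$, $b_i$, and row $i$ of $A$ by $d_i$. This preserves $\Phi$ and the form of the calls. In the new coordinates the epoch starts with

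$$\Phi=1,\qquad \|\lambda\|_1+\|s\|_1\le3k,$$

and every possible solution has norm at most $\Gamma=e^{O(\ell)}$. The epoch *ends* as soon as a step yields $\Phi\le1/2$.

**PROPOSITION 2.1.** *From any starting state, there is a strategy that ends or aborts the epoch after an expected $O(k\ell/r)$ calls, and that aborts with probability $O(1/r)$.*

**2.3. Information.** Let $h(t',t)=t'\log(t'/t)-t'+t$. Taylor's theorem gives

$$(t'-t)^2\le2\max\{t,t'\}\,h(t',t). \tag{2.4}$$

The *gain* of step $\tau$ is

$$g_\tau=\sum_\xi h(\xi_{\tau+1},\xi_\tau)+\|x_{\tau+1}-x_\tau\|^2,$$

where $\xi$ ranges over the $2m$ components of $(\lambda,s)$.

Consider one component over an interval of steps, with initial value $\xi_0$, maximum $\hat\xi$, and expected total gain $\Delta_\xi$. By the martingale property, $\Delta_\xi=\mathbb E\,h(\xi_{\rm end},\xi_0)$. Therefore

$$\Delta_\xi\le\xi_0\log(\Gamma/\xi_0)=O(\ell)(\xi_0+\sigma). \tag{2.5}$$

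In particular, the expected gain of an entire epoch is $O(k\ell)$. Doob's maximal inequality gives

$$\mathbb P(\hat\xi\ge t)\le\xi_0/t,\qquad\text{and}\qquad \mathbb P(\hat\xi\ge t)\le\Delta_\xi/t\ \text{ if }t\ge8\xi_0. \tag{2.6}$$

The second bound holds because $h(\xi_\tau,\xi_0)$ is a submartingale and $h(t,\xi_0)\ge t$ for $t\ge8\xi_0$.

## 3. Relaxation and cutting steps.

Every step closes with the following rule. While some unmarked index $i$ has $\max\{\lambda_i,s_i\}\ge r$ at the current posterior mean, *mark* $i$ and record $P^\pm e_i$. By (2.6), the expected number of marks in an epoch is at most $3k/r$.

The *residual* of $z$ is $\rho(z)=(P^-u^+(z),P^+u^-(z))$. A *relaxation step* records both projections of $u^+(z_\tau)$ and of $u^-(z_\tau)$.

**LEMMA 3.1.** *If step $\tau$ is a relaxation step, then, up to errors $o(1)$,*

(a) $\rho(z_\tau)\cdot\rho(z_{\tau'})=0$ *for all $\tau'>\tau$;*

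(b) $\|\rho(z_\tau)\|\le2(r+g_\tau)$;

(c) $u^+(z_{\tau+1})\cdot u^-(z_{\tau+1})\le24(r+g_\tau)^2$.

*Proof.* We suppress the $o(1)$ terms. Part (a) follows from (2.1). By (2.1) again, both parts of $\rho(z_\tau)$ and of $\rho(z_{\tau+1})$ vanish on the set $I$ of indices marked at time $\tau$.

Let $e$ be the norm of the increment of $(u^+,u^-)$ outside $I$. If $t\le r$, then (2.4) implies $(t'-t)^2\le4rh+4h^2$, where $h=h(t',t)$. Hence $e\le2(r+g_\tau)$. Since the new pair $(u^+,u^-)$ is orthogonal to $\rho(z_\tau)$, we have $\|\rho(z_\tau)\|^2\le\|\rho(z_\tau)\|\,e$. This proves (b).

For (c), put $a^\pm=u^\pm(z_{\tau+1})-P^\pm u^\pm(z_\tau)$. By (2.1), the product to be bounded equals $a^+\cdot a^-$. Write $a^\pm=a^\pm_I+o^\pm$. Then $\|(o^+,o^-)\|\le2e$. Since $P^\mp a^\pm$ vanishes on $I$, we have

$$\|P^\mp a_I^\pm\|^2=-o^\pm\cdot P^\mp a_I^\pm,\qquad a^+\cdot a^-=o^+\cdot P^+a_I^-+o^-\cdot P^-a_I^++o^+\cdot o^-.$$

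Thus $a^+\cdot a^-\le3\|o^+\|\|o^-\|\le6e^2$. ∎

A *relaxation phase* consists of $q$ relaxation steps. Its output is the average of $z_\tau$ over the $q/2$ steps with the smallest gains. If the phase has total gain at most $r^2q$, then these steps have $g_\tau\le2r^2$. By Lemma 3.1(a) and (b), the output $z$ then satisfies

$$\|\rho(z)\|\le5r^2\sqrt{2/q}+o(1)\le8r^{-4}. \tag{3.1}$$

The second kind of step forces a displacement in the seminorm

$$\|z\|_{[E]}^2=\lambda^{\mathsf T}E\lambda+s^{\mathsf T}E^{-1}s.$$

**LEMMA 3.2.** *Given $z'$ and $E\succ0$, there are $q$ steps, each with $O(1)$ calls, such that every convex combination $z''$ of subsequent posterior means with $\Phi\ge1/2$ satisfies $\|z''-z'\|_{[E]}^2\ge q/5$.*

*Proof.* Let $\mathcal C_0=\{z:\|z\|\le\Gamma,\ \lambda,s,\nu\ge0,\ \Phi\ge1/2\}$. Given $\mathcal C_j$, let $z^j$ minimize $\|z-z'\|_{[E]}$ over it. Solve

$$(AA^{\mathsf T}+E)\lambda^\circ=b+E\lambda^j+s^j,$$

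and record $x^\circ=A^{\mathsf T}\lambda^\circ$ and $s^\circ=Ax^\circ-b$. Then $u^\pm(z^\circ)\in W^\pm$. Let $\mathcal C_{j+1}$ consist of the $z\in\mathcal C_j$ with $|u^\pm(z)\cdot u^\mp(z^\circ)|\le1/200$ for both signs, using the recorded $z^\circ$. By (2.1), $z''$ belongs to all these convex sets. If one of them is empty, there is nothing to prove.

For $z\in\mathcal C_{j+1}$, (2.2) gives

$$(\lambda-\lambda^\circ)\cdot(s-s^\circ)\ge\big(u^+(z)-u^+(z^\circ)\big)\cdot\big(u^-(z)-u^-(z^\circ)\big)\ge0.11.$$

Since $E\lambda^\circ+s^\circ=E\lambda^j+s^j$,

$$2\|z-z^j\|_{[E]}^2\ge\|E^{1/2}(\lambda-\lambda^\circ)+E^{-1/2}(s-s^\circ)\|^2\ge0.44.$$

The choice of $z^j$ now implies $\|z-z'\|_{[E]}^2\ge\|z^j-z'\|_{[E]}^2+1/5$. Induction completes the proof. ∎

These $q$ steps form a *cutting phase*. They are the only steps that use a nondiagonal $E$.

## 4. Identifying sparse displacements.

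Let $Q^\pm$ be the leading $m\times m$ block of $P^\mp$. Then $Q^\pm\succeq0$ and $Q^++Q^-=I$. Given $S_0\subset S\subset\{1,\dots,m\}$, a matrix $X\in\mathbb R^{m\times M}$ is a *$\pm$-packet* if

- $\|X\|\le1$, and $X$ has at most $B$ nonzero rows outside $S$;
- $\|Q^\pm(X+X_0)\|\le2\beta$ for some $X_0$ that is supported on the rows in $S_0$ and has entries bounded by $M\Gamma$.

The set $S$ may be larger than the whole budget of calls, so we cannot afford to compute its columns of $Q^\pm$.

**LEMMA 4.1.** *There is a random set of $O(JN)$ calls such that, for each $A$, the following holds with probability at least $1-1/m$. For all $S_0\subset S$ with $|S|\le D$, the answers and the recorded columns $Q^\pm e_i$, $i\in S_0$, determine symmetric matrices $R^\pm$ with $R^++R^-=I$, and orthogonal projectors $\Pi^\pm$ of corank at most $(J+2)D$, for which*

$$|\Pi^\pm R^\pm X|\le6\beta\quad\text{for every $\pm$-packet }X. \tag{4.1}$$

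*Proof.* For $0\le j<J$, draw independent standard Gaussian matrices $G_j,G_j'\in\mathbb R^{m\times N}$. Apply $Q^+$ to their normalized columns, and form

$$Q_j^\pm=Q^\pm G_jG_j^{\mathsf T}/N,\qquad \tilde Q_j^\pm=Q^\pm G_j'G_j'^{\mathsf T}/N.$$

We use two standard estimates. First, an $a\times a'$ standard Gaussian matrix has norm above $\sqrt a+\sqrt{a'}+t$ with probability at most $e^{-t^2/2}$ [7]. In particular, except with probability $2Je^{-m/2}$, all our Gaussian matrices have norm at most $3\sqrt m$, and rounding changes the sketches by $o(1)$. Second, for fixed $C,Z\in\mathbb R^{m\times M}$ of norm at most 1, the Hanson–Wright inequality [20] gives

$$\mathbb P\big(|\langle C,(G_jG_j^{\mathsf T}/N-I)Z\rangle|\ge t\big)\le2e^{-c_1NMt^2},\qquad 0<t\le1, \tag{4.2}$$

with an absolute constant $c_1>0$.

*Construction.* Fix a $\beta$-net $\mathcal N$, in the spectral norm, of the $m\times M$ matrices with norm at most 1 and at most $B$ nonzero rows. It can be chosen with $\log|\mathcal N|\le2BM\log m$. Put $\mathcal N_0^\pm=\mathcal N$.

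In round $j$, use a fixed rule to choose $R^\pm\succeq0$ with sum $I$, and projectors $\Pi^\pm$ of corank at most $(j+1)D$ that annihilate the recorded columns of $Q^\pm$ indexed by $S_0$, so as to minimize

$$F_j=\max_\pm\ \max_{X\in\mathcal N_j^\pm}|\Pi^\pm R^\pm X|^2.$$

We now omit the sign. For $X\in\mathcal N_j$, let

$$Z=\Pi RX,\qquad \alpha=\langle X,QZ\rangle,\qquad \gamma=|(QZ)_S|.$$

Estimate these two numbers by

$$\hat\alpha=\langle X,Q_jZ\rangle,\qquad \hat\gamma=\max\{0,\langle(Q_jZ)_S,(\tilde Q_jZ)_S\rangle\}^{1/2}.$$

Retain $X$ in $\mathcal N_{j+1}$ if and only if

$$\hat\alpha\le3\beta|Z|+\hat\gamma+2\beta^2. \tag{4.3}$$

*Accuracy of the estimates.* Condition on the sketches of earlier rounds. For each choice of $S_0$, $S$, sign, and $X$, the matrix $Z$ is then fixed. Its columns lie in a subspace of dimension at most $B$ that depends on $X$ only through its support. There are at most $e^{3D\log m}$ choices of sets, sign, and support. The first Gaussian estimate and a union bound show that, except with probability $2e^{-D}$, all of them satisfy

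$$\|(Q_jZ)_S\|\le\|(QG_j)_S\|\,\|G_j^{\mathsf T}Z\|/N\le25D(\log m)/N\le r^{62}.$$

Observe that

$$\langle(Q_jZ)_S,(\tilde Q_jZ)_S\rangle-\gamma^2=\langle(Q_jZ)_S,(\tilde Q_j-Q)Z\rangle+\langle(QZ)_S,(Q_j-Q)Z\rangle.$$

Apply (4.2) with $t=\beta^4r^{-62}/4$ to both terms and to $\hat\alpha-\alpha$, conditioning on $G_j$ for the first term. We have $NMt^2\ge kMr^{-296}/16$. The logarithm of the number of cases is $O(r^{111}\sqrt k\,M+r^{26}k)$, which is negligible in comparison because $k\ge r^{1000}$. Hence, with probability at least $1-1/m$, every case in every round satisfies

$$|\hat\alpha-\alpha|\le\beta^2/2,\qquad |\hat\gamma-\gamma|\le\beta^2.$$

Assume that this event occurs.

*Packets are retained.* Let $X'$ be a packet, and let $X\in\mathcal N$ be within $\beta$ of $X'-X'_S$. Since $\langle QX_0,Z\rangle=o(1)$,

$$\alpha\le3\beta|Z|+|\langle X'_S,QZ\rangle|+o(1)\le3\beta|Z|+\gamma+o(1).$$

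Thus $X$ passes (4.3) in every round.

*The minimum decreases.* Every retained $X$ satisfies $\alpha\le3\beta|Z|+\gamma+4\beta^2$. Put $\mu=\beta^2$. A feasible choice in the next round is

$$R'=(1-\mu)R+\mu Q,\qquad \ker\Pi'=\ker\Pi+Q\mathbb R^S.$$

The method does not know this choice, but its minimizer does at least as well.

Let $\zeta=|Z-\Pi'Z|$. Since $(Q\Pi'Z)_S=0$, we have $\gamma\le\zeta$, and so

$$\langle QX,\Pi'Z\rangle\le3\beta|Z|+2\zeta+4\beta^2.$$

It follows that

$$\begin{aligned}|\Pi'R'X|^2&\le(1-\mu)^2(|Z|^2-\zeta^2)+2\mu(1-\mu)(3\beta|Z|+2\zeta+4\beta^2)+\mu^2\\&\le(1-\mu)|Z|^2+22\beta^4.\end{aligned}$$

In the last line we maximized over $\zeta$ and used $6\beta|Z|\le|Z|^2+9\beta^2$. Since $F_0\le1$ and $J\mu=r$, we obtain $F_J\le e^{-r}+22\beta^2\le25\beta^2$.

Take the minimizer for $F_J$ and add $R\,\mathbb R^S$ to $\ker\Pi$. Allowing for the net error $\beta$ gives (4.1). ∎

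We next turn (4.1) into a metric. Fix $R^\pm$ and $\Pi^\pm$ as in the lemma, and fix $\lambda,s\ge0$ with $\lambda\cdot s\le100r^2$. Call a random pair $(X^+,X^-)$ of $m\times M$ matrices *admissible* if $\|X^\pm\|\le1$, $X^\pm_{S_0}=0$, $|\Pi^\pm R^\pm X^\pm|\le6\beta$, and

$$\mathbb P(\text{row $i$ of }X^+\ne0)\le\lambda_i/\theta,\qquad \mathbb P(\text{row $i$ of }X^-\ne0)\le s_i/\theta.$$

**LEMMA 4.2.** *There is a symmetric matrix $H$, indexed by the complement of $S_0$, such that $\beta I\preceq H\preceq\beta^{-1}I$ and every admissible pair satisfies*

$$\mathbb E\big(|H^{1/2}X^+|^2+|H^{-1/2}X^-|^2\big)=O(\beta).$$

*Proof.* Let $\Sigma^\pm=\mathbb E\,X^\pm(X^\pm)^{\mathsf T}$ and $C=(\Sigma^+)^{1/2}(\Sigma^-)^{1/2}$. If $X^+$ and $X^-$ are sampled independently, then $(X^+)^{\mathsf T}X^-$ has norm at most 1, and its rank is at most the number of common nonzero rows. Hence

$$\|C\|_F^2=\operatorname{tr}(\Sigma^+\Sigma^-)\le\lambda\cdot s/\theta^2\le100r^{50}.$$

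Insert $I=R^++R^-$ between the factors of $C$. This shows that $C$ differs by a matrix of rank at most $2(J+2)D$ from

$$(\Sigma^+)^{1/2}(R^+\Pi^++\Pi^-R^-)(\Sigma^-)^{1/2},$$

whose nuclear norm is at most $12\beta M$ by Cauchy–Schwarz. We bound the largest $2(J+2)D$ singular values of $C$ through $\|C\|_F$, and the remaining ones through this approximation:

$$\|C\|_*\le10r^{25}\sqrt{2(J+2)D}+12\beta M=O(\beta M).$$

By the variational formula in [2], extended to semidefinite matrices by continuity,

$$\inf_{H\succ0}\operatorname{tr}(H\Sigma^++H^{-1}\Sigma^-)=2\|C\|_*.$$

Clipping the eigenvalues of $H$ to $[\beta,\beta^{-1}]$ increases the trace by at most $2\beta M$. The trace is convex in $H$ and linear in $(\Sigma^+,\Sigma^-)$, and the admissible pairs $(\Sigma^+,\Sigma^-)$ form a bounded convex set. The minimax theorem, applied to its closure, gives one $H$ for all admissible pairs. ∎

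## 5. The strategy.

Algorithm 5.1 runs one epoch. It stops immediately when a step yields $\Phi\le1/2$.

---

**Algorithm 5.1** One epoch

**Step 1.** Make the random calls of Lemma 4.1.

**Step 2.** Perform relaxation steps until $u^+\cdot u^-\le100r^2$ at the posterior mean.

**Step 3.** Abort if $\|\lambda\|_1+\|s\|_1>rk$, or if the posterior probability that the event in Lemma 4.1 fails exceeds $1/10$.

**Step 4.** Set

$$S_0=\{i:\max(\lambda_i,s_i)\ge r\},\qquad S=\{i:\max(\lambda_i,s_i)\ge\theta/8\}.$$

Obtain $H$ from Lemmas 4.1 and 4.2. Compute the factors (2.3) at the current mean, without changing coordinates. Let $L$ be block diagonal, with blocks $\operatorname{diag}(d_i^2)$ on $S_0$, $H$ on the other constraint indices, and $I$ on $\mathbb R^n$.

**Step 5.** For $t=1,\dots,M$, perform the following *window*:

(a) a relaxation phase, with output $z'_t$;

(b) a cutting phase for $z'_t$ and the matrix $E_t$ defined below;

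(c) a relaxation phase, with output $z''_t$.

**Step 6.** Go to Step 2.

---

Step 3 ensures that $|S|\le D$, and all indices in $S_0$ are marked. One execution of Step 5 is a *batch*. A window is *good* if its relaxation steps have total gain at most $r^2q$ and $\|x_t''-x_t'\|\le1$.

Let $\delta_t^\pm=u^\pm(z_t'')-u^\pm(z_t')$ for a good window, and $\delta_t^\pm=0$ otherwise. By (3.1),

$$\|P^\mp\delta_t^\pm\|\le16r^{-4}. \tag{5.1}$$

The vectors $P^\pm\delta_t^\pm$ are recorded by the end of the window.

To define $E_t$, let $U^\pm$ have as columns the recorded vectors $P^\pm\delta_{t'}^\pm$ for $t'<t$ in the current batch. For $u=(f,w)\in\mathbb R^m\times\mathbb R^n$, set

$$a_\pm(u)^2=\min_c\left\{\|u-U^\pm c\|_{L^{\pm1}}^2+\|c\|^2\right\}+\|(U^\mp)^{\mathsf T}u\|^2+\|w\|^2.$$

Define $E_t$ by $f^{\mathsf T}E_tf=\min_wa_+(f,w)^2$. In this metric, repeating an earlier displacement is cheap.

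**LEMMA 5.1.** *The matrix $E_t$ is positive definite, and in a good window*

$$\|z_t''-z_t'\|_{[E_t]}^2\le a_+(\delta_t^+)^2+4a_-(\delta_t^-)^2.$$

*Proof.* For $u=(f,w)$, $u'=(f',w')$, and any $c,c'$,

$$\begin{aligned}f\cdot f'={}&(u-U^+c)\cdot(u'-U^-c')+c\cdot(U^+)^{\mathsf T}u'+c'\cdot(U^-)^{\mathsf T}u\\&-w\cdot w'-c\cdot(U^+)^{\mathsf T}U^-c'.\end{aligned}$$

Since $(U^+)^{\mathsf T}U^-=o(1)$, Cauchy–Schwarz gives $f\cdot f'\le2a_+(u)a_-(u')$. Minimizing over $w$ shows that $E_t\succ0$ and $\|f'\|_{E_t^{-1}}\le2a_-(u')$. The claim follows. ∎

The matrices $L^{\pm1}$ and $U^\pm$ are bounded in terms of $(m,n,K,\epsilon)$. By the last proof, so are $E_t^{\pm1}$, as required in section 2.1.

## 6. Convergence of the strategy.

A batch has $3qM$ steps. We show that it gains much more than one unit per step.

**PROPOSITION 6.1.** *Condition on the history at the start of a batch. Either the epoch ends during the batch with probability at least $1/10$, or the expected gain $\Delta$ of the batch is at least $rqM$.*

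*Proof.* Suppose that neither alternative holds. We freeze the martingale if the epoch ends, and we use the notation of section 2.3 for the interval covered by the batch.

*Size of the displacements.* For a component $\xi$, let $\xi_{(t)}$ be its value at the start of window $t$, and define

$$C_\xi=\frac8q\sum_t\sum_\tau h(\xi_\tau,\xi_{(t)}),$$

where $\tau$ runs over the $2q$ relaxation steps of window $t$. The outputs of the relaxation phases are averages with weights $2/q$. Thus (2.4) and convexity give

$$\sum_t(\xi_t''-\xi_t')^2\le\hat\xi\,C_\xi,\qquad \mathbb E\,C_\xi\le16\Delta_\xi. \tag{6.1}$$

In the same way, $\mathbb E\sum_t\|x_t''-x_t'\|^2\le800r^2$, because $\nu\le100r^2$ at the start. The expected number of windows that are not good is therefore at most $\Delta/(r^2q)+800r^2=O(M/r)$.

*A determinant bound.* Fix a sign. Let $V$ be the matrix with columns $\delta_t^\pm$. Its first $m$ rows correspond to the components $\xi$ of $\lambda$ for the sign $+$, and of $s$ for the sign $-$. We divide the rows into three classes and weight them as follows:

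(i) rows in $S_0$ have weight $d_i^{\pm1}$;

(ii) other constraint rows with $\hat\xi\ge\theta$ have weight $r^{-14}$;

(iii) all remaining rows, including the last $n$, have weight $r^3$.

Let $F$ be the weighted matrix stacked on top of $r^3P^\mp V$. By Hadamard's inequality, $\log\det(I+F^{\mathsf T}F)$ is at most the sum of $\log(1+\|f\|^2)$ over the rows $f$ of $F$.

For a row in class (i) or (ii) with weight $\omega$, (6.1) gives

$$\log(1+\|f\|^2)\le\omega C_\xi+O(\ell)\,\mathbf 1[\omega\hat\xi>1].$$

For class (i), (2.3), (2.5), and (2.6) bound the expected sum by

$$O(\ell)\sum_{i\in S_0}\left(\sqrt{\lambda_is_i}+1/m\right)=O(\ell r\sqrt D).$$

Outside $S_0$ we have $\xi_0<r$. The second bound in (2.6) then shows that class (ii) contributes $O(\ell\Delta r^{-14})=O(\ell M/r)$ in expectation.

For the other rows we use $\log(1+t)\le t$. Class (iii) contributes at most $r^6(16\theta\Delta+800r^2)$ in expectation. By (5.1), the residual block contributes at most $256M/r^2$. Altogether,

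$$\mathbb E\log\det(I+F^{\mathsf T}F)=O(\ell M/r). \tag{6.2}$$

By (2.6), the expected number of rows of class (ii) outside $S$ is at most $\Delta/\theta\le B/r$.

Let $\mathcal E$ be the event that all of the following hold:

- the epoch does not end during the batch;
- the event in Lemma 4.1 holds;
- at most $M/10$ windows are not good;
- for both signs, the log determinant in (6.2) is at most $M/10$, and at most $B$ rows of class (ii) lie outside $S$.

Markov's inequality gives $\mathbb P(\mathcal E)\ge4/5-O(\ell/r)\ge1/2$.

*The packets.* Assume that $\mathcal E$ occurs. Factor $I+F^{\mathsf T}F=T^{\mathsf T}T$, with $T$ upper triangular and with positive diagonal. Then $\|T^{-1}\|\le1$ and $\|FT^{-1}\|\le1$.

Put $\tilde V=VT^{-1}$. Let $X^\pm$ be the $m\times M$ matrix obtained from the class (ii) rows of $r^{-14}\tilde V$, with zeros elsewhere. Then $\|X^\pm\|\le1$. The class (iii) part of $\tilde V$ and the matrix $P^\mp\tilde V$ both have norm at most $r^{-3}$. Taking $X_0$ from the class (i) rows of $r^{-14}\tilde V$, we obtain

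$$\|Q^\pm(X^\pm+X_0)\|\le2r^{-3}r^{-14}=2\beta.$$

So $X^\pm$ is a $\pm$-packet, and it satisfies (4.1). Set $X^\pm=0$ outside $\mathcal E$. By the first bound in (2.6), the pair $(X^+,X^-)$ is admissible.

*Most windows are short.* Since $T_{tt}\ge1$ and $\prod_tT_{tt}^2\le e^{M/10}$, at most $M/10$ indices have $T_{tt}>2$ for each sign. Hence at least $M/2$ windows are good and have $T_{tt}\le2$ for both signs. Fix such a window.

Column $t$ of $T_{tt}T^{-1}$ has the form $(-c,1,0,\dots,0)$ with $\|c\|\le2$. Consequently,

$$\delta_t^\pm-U^\pm c=T_{tt}\tilde V_t+e+o(1),\qquad e=P^\mp\delta_t^\pm-T_{tt}P^\mp\tilde V_t.$$

Here $\|e\|\le3r^{-3}$, and by (2.1) the entries of $e$ on $S_0$ are $o(1)$. The class (i) part of $\tilde V_t$ has $L^{\pm1}$-norm at most 1. Off $S_0$ we have $L^{\pm1}\preceq\beta^{-1}I$. Finally, (2.1) gives $(U^\mp)^{\mathsf T}\delta_t^\pm=o(1)$, and $\|x_t''-x_t'\|\le1$. It follows that

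$$a_\pm(\delta_t^\pm)^2=O\left(r^{28}\|X_t^\pm\|_{H^{\pm1}}^2+r^{-6}\beta^{-1}\right).$$

By Lemmas 3.2 and 5.1, each of these windows satisfies

$$q/5\le O\left(r^{28}\big(\|X_t^+\|_H^2+\|X_t^-\|_{H^{-1}}^2\big)+r^{11}\right).$$

Sum over the windows, take expectations, and apply Lemma 4.2:

$$\mathbb P(\mathcal E)\,Mq/10\le O\big(M(r^{28}\beta+r^{11})\big)=O(Mr^{11}).$$

Since $q=r^{12}$, this contradicts $\mathbb P(\mathcal E)\ge1/2$ for large $r$. ∎

*Proof of Proposition 2.1.* An epoch ends at most once, and its expected gain is $O(k\ell)$. By Proposition 6.1, the expected number of batches is at most $10+O(k\ell)/(rqM)$. Since $qM\le k/r$, the batches use $O(k\ell/r)$ calls in expectation, apart from marking.

By Lemma 3.1(c), every step in an execution of Step 2, other than the last, has gain greater than $r$. Hence Step 2 also uses $O(k\ell/r)$ calls in expectation. The sketches and the marking use $O(k/r)$.

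The quantities tested in Step 3 are nonnegative martingales with expectations at most $3k$ and $1/m$. By Doob's inequality, the probability of an abort is at most $3/r+10/m$. ∎

*Proof of Theorem 1.1.* Initially $\Phi\le3K^2$. After $O(\ell)$ epochs, $\Phi\le\epsilon/8$ in the original coordinates, and we output the rounded posterior mean of $x^*$. Its error exceeds $\epsilon$ with conditional probability at most $1/16$, by Chebyshev's inequality.

The total probability of an abort is $O(\ell/r)\le1/10$. The expected number of calls is $O(k\ell^2/r)$, and stopping at ten times this bound adds at most $1/10$ to the failure probability. The total is less than $1/3$ for every prior. Section 2.1 now yields one method for all $A$. ∎

*Proof of Corollary 1.2.* For $0<\delta\le1$, the matrix $[A,\ \delta I]$ has singular values in $[\delta,\sqrt2]$, and calls to it reduce to calls to $A$. After rescaling, Theorem 1.1 applies to the polyhedron $\{(x,v):Ax+\delta v\ge b\}$. If $1/\delta$ is polynomial in $m$, then $\ell=O(\log m)$.

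For (a), project the origin. The solution has $x=A^{\mathsf T}\lambda$ and slack $s=Ax+\delta^2\lambda-b$. Complementarity gives $(\lambda-\lambda^*)\cdot(s-s^*)\le0$. Hence

$$\|x-x^*\|^2\le\delta^2\lambda\cdot(\lambda^*-\lambda)\le\delta^2\varrho^2/4.$$

For (b), project $(-c/\delta,0)$. The solution $(x,v)$ satisfies $A^{\mathsf T}v-c=\delta x$, and $v\ge0$ is complementary to $s=Ax+\delta v-b\ge0$. The same complementarity argument gives $\|(x,v)\|\le\varrho$. Moreover,

$$c^{\mathsf T}(x-x^*)=v\cdot(s-\delta v-s^*)-\delta x\cdot(x-x^*)\le\delta\varrho^2/4.$$

In both cases, take $\delta=\epsilon/(2\varrho^2)$ and compute the projection to accuracy $\epsilon/2$. ∎

## 7. Deterministic methods.

We first recall the existence of volumetric spanners; see [1].

**LEMMA 7.1.** *Any finite family of vectors in $\mathbb R^t$ contains at most $2t$ members of which every other member is a linear combination with coefficient vector of norm at most 1.*

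*Proof.* Work in the span of the family, and choose $2t$ members maximizing $\det G$, where $G=\sum a_ja_j^{\mathsf T}$. For another member $a$, put $G'=G+aa^{\mathsf T}$. Summing the determinants obtained by deleting one of the $2t+1$ terms gives $(t+1)\det G'\le(2t+1)\det G$. Hence $a^{\mathsf T}G^{-1}a\le1$. ∎

*Proof of Theorem 1.3.* We scale $b$ to $\mathbf 1$ and consider the matrices $A=P_{\mathcal F^\perp}+P_{\mathcal F}/K$, where $\mathcal F\subset\mathbb R^m$ is a subspace. Decompose the argument of a product, or the solution of (1.2), along $\mathcal F$ and $\mathcal F^\perp$. The answer to any call is then determined by a pair

$$x\in\mathcal F,\qquad s\in\mathcal F^\perp,\qquad Hx+s=v, \tag{7.1}$$

with known $H\succ0$ and $v$. For a solve, $H=(I+E)^{-1}(K^{-2}I+E)$.

Let $\kappa=5\sqrt m$ and $T=\lfloor\sqrt m/1000\rfloor$. After $t\le T$ calls, the adversary has committed to $\mathcal U\subset\mathcal F\subset\mathcal V^\perp$, where $\mathcal U\perp\mathcal V$ and both have dimension at most $t$. It also maintains vectors

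$$p=\mathbf 1+e+\kappa\mathbf 1_I\perp\mathcal V,\qquad p'=\mathbf 1+e'+\kappa\mathbf 1_{I'}\perp\mathcal U.$$

Here $I$ and $I'$ are disjoint sets of size $t$, the entries of $e$ and $e'$ lie in $[-1/2,1/2]$, and $\|e\|^2,\|e'\|^2\le t\kappa$.

*Candidate updates.* Replace $e$ and $e'$ by the vectors of least norm that satisfy these conditions. At least $m/2$ indices outside $I\cup I'$ have $|e_i|,|e_i'|\le1/4$. From these indices, successively remove $\lceil4\kappa\rceil$ spanners for the rows of a basis of $\mathcal V$, and then as many for $\mathcal U$. This uses at most $m/4$ indices. Label eight of the remaining ones $1,\dots,8$.

Averaging over the spanners gives vectors

$$h_i=\kappa\mathbf 1_{\{i\}}+\delta_i\perp\mathcal V,\qquad \|\delta_i\|_\infty\le1/4,\qquad \|\delta_i\|^2\le\kappa/4.$$

In the same way we obtain $h_j'\perp\mathcal U$. The two groups of spanners are disjoint, so $h_i\cdot h_j'$ equals $\kappa^2$ when $i=j$ and zero otherwise. Minimality of $e$ implies $e\cdot h_i=0$, and thus $\|e+\delta_i\|^2\le\|e\|^2+\kappa$. Therefore, for $i\ne j$, the vectors $p_i=p+h_i$ and $p_j'=p'+h_j'$ have the required form for $t+1$, and $0<p_i\cdot p_j'\le3m$.

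*The answer.* It suffices to find $i\ne j$ and a solution of $Hx+s=v$ with

$$x\perp s,\qquad x\perp\mathcal V,\ p_j',\qquad s\perp\mathcal U,\ p_i.$$

We then add $x$ to $\mathcal U$ and $s$ to $\mathcal V$.

Multiply $x$, $\mathcal U$, $p$, and $h_i$ by $H^{1/2}$, and multiply $s$, $\mathcal V$, $p'$, $h_j'$, and $v$ by $H^{-1/2}$. Assign the components of $v$ in $\mathcal U$ and $\mathcal V$ to $x$ and $s$, respectively. Then project all vectors onto $(\mathcal U+\mathcal V)^\perp$. These operations preserve the inner products between the primed and the unprimed vectors.

Writing $x=(v+w)/2$ and $s=(v-w)/2$, we need

$$\|w\|=\|v\|,\qquad w\cdot p_i=v\cdot p_i,\qquad w\cdot p_j'=-v\cdot p_j'.$$

Such a $w$ exists unless $|v\cdot(\alpha p_i+\alpha'p_j')|>\|v\|\,\|\alpha p_i-\alpha'p_j'\|$ for some $\alpha,\alpha'$. This inequality forces $\alpha\alpha'>0$. After normalizing, it gives $\alpha_{ij}>0$ with

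$$\operatorname{dist}\big(\alpha_{ij}p_i+\alpha_{ij}^{-1}p_j',\ \mathbb Rv\big)^2<4p_i\cdot p_j'\le12m.$$

Suppose that all pairs fail. For $l=1,\dots,4$ and $(i,j)=(2l-1,2l)$, put

$$f_l=\alpha_{ij}p_i+\alpha_{ji}p_j,\qquad f_l'=\alpha_{ij}^{-1}p_j'+\alpha_{ji}^{-1}p_i'.$$

There is a unit vector $c\in\mathbb R^4$ such that $p$ cancels in $f=\sum c_lf_l$, $p'$ cancels in $f'=\sum c_lf_l'$, and $f+f'\perp v$. Then $f\cdot f'\ge2\kappa^2$, whereas $\|f+f'\|\le4\sqrt{12m}$. Hence

$$200m=8\kappa^2\le4f\cdot f'\le\|f+f'\|^2\le192m,$$

a contradiction. So some pair succeeds.

*Two consistent instances.* After $T$ calls, $p,p'\ge\mathbf 1/2$ and $\|p\|,\|p'\|\le7\sqrt{mT}$. Both $\mathcal F=\mathcal U+\mathbb Rp$ and $\mathcal F=(\mathcal V+\mathbb Rp')^\perp$ agree with all the answers.

In the first instance, every feasible point satisfies $m/2\le p\cdot Ax=p\cdot x/K$, so the projection has norm at least $K\sqrt m/(14\sqrt T)$. In the second, $2p'$ is feasible, so the projection has norm at most $14\sqrt{mT}$. Since $K\ge1000T$, these norms differ by more than $\sqrt m$. After scaling back to $b=\mathbf 1/\sqrt m$, no output is within $1/3$ of both projections. ∎

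## 8. Conclusions.

For polynomially conditioned projection problems, the exponent $1/2$ of interior point methods is the best possible for deterministic methods based on the systems (1.2), but not for randomized methods. The saving comes from the sparsity of slow displacements and needs no sparsity in $A$.

The result concerns the number of calls only. The exponent was not optimized, the computation between calls is unrestricted, and the cutting phases use dense matrices $E$. We have not determined the optimal randomized exponent, nor whether an exponent below $1/2$ can be reached with diagonal $E$ or with polynomial time between calls.
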